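# Unconstrained Optimal Flow Matching: Exact Optimal Transport without Convex Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kornilov, Mokrov, Gasnikov and Korotin proved that Flow Matching (FM) recovers quadratic Optimal Transport (OT) from any initial plan, provided that it is restricted to the straight vector fields generated by convex potentials. We show that this restriction can be replaced with a finite penalty at no loss of exactness. Suppose both distributions have second moment at most $\sigma^2$. Penalize the Burgers residual of a general vector field with weight $4\sigma\min(t,1-t)$ and its curl with weight $2\sigma^2$. Then, for every plan, the OT field is a minimizer, and the excess loss bounds the distance to it. Neither weight can be lowered in dimension $D\ge2$. We also give two exact losses that are plain expectations and need no convex network, flow inversion or ODE simulation. One works for all distributions and plans. The other uses only the usual FM samples, and for a Gaussian source we locate its critical parameter between $1.07D$ and $1.23D$.

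## 1 Introduction

Flow Matching (FM) [11] learns an ordinary differential equation (ODE) that carries one distribution to another. Its trajectories are usually curved, which makes sampling slow. Optimal Transport (OT) has straight trajectories, and several methods approach it by iterating FM [12] or by pairing samples within minibatches [20].

Optimal Flow Matching (OFM) [10] reaches OT in a single minimization. Its main theorem says that FM, restricted to the *optimal vector fields* generated by convex functions, has the same minimizers as the dual OT problem. The analogous statement for Action Matching is proved in [9]. Both results need the restriction to hold **exactly**. This causes the three limitations listed in [10]: the model must be an Input Convex Neural Network (ICNN) [3], each evaluation solves a convex subproblem, and each gradient inverts a Hessian.

**Contributions.** We extend the OFM theorem from optimal vector fields to general ones, which may be curved and rotational.

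- We find **all** the weights for which a sup-norm penalty on two local defects makes FM exact for every plan (Theorem 1, §3.1). The OFM theorem is the case of infinite weights. The distributions need not have densities.
- We obtain the same conclusion for a loss that is a **plain expectation** (Theorem 2, §3.2).
- For gradient fields, we give a loss that uses only the FM samples and determine exactly when it recovers OT. We prove an entropy inequality that verifies this condition for a Gaussian source (Theorem 3, §3.2).

## 2 Background and Related Works

We review static OT (§2.1), FM and OFM (§2.2), and penalty-based solvers (§2.3).

**Notations.** Throughout, $p_0,p_1$ are Borel probability measures on $\mathbb R^D$ with
$$\int\|x\|^2dp_0\le\sigma^2,\qquad\int\|x\|^2dp_1\le\sigma^2 \tag{1}$$
for some $\sigma>0$. A *plan* $\pi$ is a coupling of them. For $(x_0,x_1)\sim\pi$ we put $v=x_1-x_0$ and $x_t=x_0+tv$, and $p_t^\pi$ is the law of $x_t$. A random time $t$ is uniform on $[0,1]$ and independent of everything else. Matrices carry the operator norm, $\|\cdot\|_\infty$ is the essential supremum, and $0\cdot\infty=0$. Convex functions are proper and lower semicontinuous, and may equal $+\infty$. Since $\pi$ denotes plans, we write $\varpi=3.14\ldots$ for the circle constant.

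### 2.1 Static Optimal Transport

Let $C(\pi)=\mathbb E_\pi\|v\|^2$. Fix a minimizer $\pi^*$ of $C$, and put $\Delta(\pi)=C(\pi)-C(\pi^*)$. The dual loss of a convex function $\Psi$ with conjugate $\overline\Psi$ is
$$\mathcal L_{OT}(\Psi)=\int\Psi\,dp_0+\int\overline\Psi\,dp_1 .$$
A plan is optimal if and only if it is concentrated on the subdifferential of a convex function. If $p_0$ has a density, the optimal plan is unique and is induced by a map [21, Theorem 2.12]. Let $\Psi^*$ be such a convex function for $\pi^*$. Integrating the Fenchel–Young inequality against $\pi^*$ gives
$$\Psi\in\arg\min\mathcal L_{OT}\iff x_1\in\partial\Psi(x_0)\quad\pi^*\text{-a.s.} \tag{2}$$

### 2.2 Flow Matching and Optimal Flow Matching

The FM loss of a vector field $u$ is
$$\mathcal L^\pi_{FM}(u)=\int_0^1\mathbb E_\pi\|u_t(x_t)-v\|^2\,dt .$$
For convex $\Psi$, $t\in(0,1)$ and $x\in\mathbb R^D$, consider the strongly convex problem
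$$f^\Psi_t(x)=\min_z\Big[\Psi(z)-\tfrac12\|z\|^2+\tfrac1{2t}\|x-z\|^2\Big]. \tag{3}$$
Its minimizer $z_0$ gives the only representation $x=(1-t)z_0+tz_1$ with $z_1\in\partial\Psi(z_0)$. The *optimal vector field* of $\Psi$ is $u_t^\Psi(x)=z_1-z_0$.

The OT field is $u^*=u^{\Psi^*}$. It satisfies $u^*_t(x_t)=v$ under $\pi^*$, so
$$\mathrm{dist}(u,u^*):=\int_0^1\!\!\int\|u_t-u_t^*\|^2\,dp_t^{\pi^*}dt=\mathcal L_{FM}^{\pi^*}(u). \tag{4}$$

For absolutely continuous $p_0,p_1$ and any plan, [10, Theorem 1] states that $\Psi\mapsto\mathcal L^\pi_{FM}(u^\Psi)$ and $\mathcal L_{OT}$ have the same minimizers. By [10, Proposition 4], the excess loss of $u^\Psi$ equals $\mathrm{dist}(u^\Psi,u^*)$.

### 2.3 Penalty-Based Solvers

Penalties on the Hamilton–Jacobi equation appear in [16, 17]. Within FM, acceleration is penalized in [8] and vorticity in [19]. The solvers [17, 22, 24] avoid ICNNs by adding a discrepancy between the generated and target distributions. We compare the guarantees in §3.3.

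## 3 Unconstrained Optimal Flow Matching (UOFM)

We derive the loss (§3.1), turn it into an expectation (§3.2), compare it with earlier work (§3.3) and state further properties (§3.4). All proofs are in Appendix A.

### 3.1 Theory: Deriving the Optimization Loss

**Admissible vector fields.** Let $\mathcal U$ be the set of locally Lipschitz maps $u:(0,1)\times\mathbb R^D\to\mathbb R^D$ with
$$\sup_{0<t<1}t(1-t)\operatorname{Lip}(u_t)<\infty .$$
This is a linear space, and it contains every Lipschitz neural network. For $u\in\mathcal U$, the *Burgers residual* and the *curl* are defined almost everywhere by
$$b^u=\partial_tu+\nabla\tfrac12\|u\|^2,\qquad\Omega^u=\nabla u-(\nabla u)^\top,$$
where $(\nabla u)_{ij}=\partial_ju_i$. We call them the *defects* of $u$. The acceleration $\partial_tu+(\nabla u)u$ equals $b^u+\Omega^uu$.

**Proposition 1 (Optimal Fields Are the Fields without Defects).** *A field $u$ equals $u^\Psi$ for some convex $\Psi$ if and only if $u\in\mathcal U$, $b^u=0$ and $\Omega^u=0$.*

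**Training objective.** For a measurable $\lambda:(0,1)\to[0,\infty]$ and $\mu\in[0,\infty]$, set
$$\mathcal R_{\lambda,\mu}(u)=\int_0^1\lambda(t)\|b^u_t\|_\infty\,dt+\mu\|\Omega^u\|_\infty,\qquad\mathcal L^\pi_{\lambda,\mu}=\mathcal L^\pi_{FM}+\mathcal R_{\lambda,\mu}.$$
The first supremum is over $x$ and the second is over $(t,x)$. The *critical weights* are
$$\lambda_*(t)=4\sigma\min(t,1-t),\qquad\mu_*=2\sigma^2,$$
and $\mathcal R_*$ denotes the corresponding penalty.

**Theorem 1 (UOFM and OT connection).**

**(a)** *Let $\lambda\ge\lambda_*$ a.e. and $\mu\ge\mu_*$. For all $p_0,p_1$ satisfying (1), **any** plan $\pi$ and **any** $u\in\mathcal U$,*
$$\mathcal L^\pi_{\lambda,\mu}(u)\ \ge\ \Delta(\pi)+\mathrm{dist}(u,u^*), \tag{5}$$
*with equality for every optimal vector field. In particular, the minimum equals $\Delta(\pi)$, it is attained at $u^*$, and every minimizer has $\mathrm{dist}(u,u^*)=0$.*

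**(b)** *If $\lambda>\lambda_*$ a.e. and $\mu>\mu_*$, then*
$$\arg\min_{u\in\mathcal U}\mathcal L^\pi_{\lambda,\mu}(u)=\big\{u^\Psi:\ \Psi\in\arg\min\mathcal L_{OT}\big\}. \tag{6}$$

**(c)** *Suppose that $\lambda<\lambda_*$ on a set of positive measure, or that $D\ge2$ and $\mu<\mu_*$. Then, whatever the other weight is, there are absolutely continuous $p_0,p_1$ satisfying (1) and a plan $\pi$ for which no optimal vector field minimizes $\mathcal L^\pi_{\lambda,\mu}$.*

For $\lambda\equiv\mu=\infty$, Proposition 1 shows that the loss is $\mathcal L^\pi_{FM}$ on optimal fields and $+\infty$ elsewhere. In that case (6) is the OFM theorem, and the equality in (5) is [10, Proposition 4].

### 3.2 Practical implementation aspects

**Sampling the penalty.** The suprema in $\mathcal R_{\lambda,\mu}$ can be replaced with an exponential moment at a Gaussian point $\xi\sim\mathcal N(0,\sigma^2I/D)$. For $\eta>0$, define
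$$N^u_t(x)^2=\|b^u_t(x)\|^2+(\sigma^2+\|x\|^2)\,\|\Omega^u_t(x)\|^2,$$
$$M(u,\eta)=\mathbb E_{t,\xi}\exp\Big(D\Big[\frac{N^u_t(\xi)^2}{\eta^2}-1\Big]\Big),\qquad\mathcal S(u)=\inf_{\eta>0}18\,\sigma\eta\,\big(1+M(u,\eta)\big).$$
If $u$ is globally Lipschitz, then $N^u$ grows at most linearly, so $\mathcal S(u)$ is finite.

**Theorem 2 (Sampled UOFM Loss).** *For all $p_0,p_1$ satisfying (1) and any plan $\pi$, the conclusions of Theorem 1(a) and (b) hold for $\mathcal L^\pi_{FM}+\mathcal S$ in place of $\mathcal L^\pi_{\lambda,\mu}$.*

**Algorithm.** Treat $\eta$ as one more trainable parameter of a network $u$, and repeat the following steps.

1. Draw a batch of pairs $(x_0,x_1)\sim\pi$, times $t$ and points $\xi$.
2. Compute $N^u_t(\xi)$ by automatic differentiation.
3. Take a descent step, in the network weights and in $\log\eta$, on the batch mean of
$$\|u_t(x_t)-v\|^2+18\sigma\eta\Big(1+e^{D[N^u_t(\xi)^2/\eta^2-1]}\Big).$$

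The procedure contains no inner optimization, linear system or ODE.

**Using only the FM samples.** For gradient fields, the penalty can be evaluated at $x_t$ itself. Let $\mathcal F$ consist of the functions $f\in C^1((0,1)\times\mathbb R^D)$ such that $\nabla f\in\mathcal U$ and $\partial_tf$ grows at most quadratically in $x$, locally uniformly in $t$. Put $R^f=\partial_tf+\frac12\|\nabla f\|^2$ and $\psi(r)=e^r-1-r$. For $\kappa,\eta>0$, define
$$\mathcal L^\pi_\kappa(f,\eta)=\mathcal L^\pi_{FM}(\nabla f)+2\eta\kappa+2\eta\,\mathbb E_{t,\pi}\,\psi\big(R^f_t(x_t)/\eta\big).$$
Its behavior is governed by
$$\mathcal H(\pi)=\int_0^1\mathrm{KL}\big(p_t^{\pi^*}\,\|\,p_t^\pi\big)\,dt .$$

**Theorem 3 (On-Path UOFM Loss).** *Let $p_0$ be absolutely continuous. Infima below are over $f\in\mathcal F$ and $\eta>0$.*

**(a)** *If $\kappa\ge\mathcal H(\pi)$, then $\inf\mathcal L^\pi_\kappa=\Delta(\pi)$, and $\mathcal L^\pi_\kappa(f,\eta)\ge\Delta(\pi)+\mathrm{dist}(\nabla f,u^*)$ for all $f,\eta$.*

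**(b)** *If $\kappa<\mathcal H(\pi)$, then $\inf\mathcal L^\pi_\kappa<\Delta(\pi)=\mathcal L^\pi_{FM}(u^*)$, so the OT field is not a minimizer.*

**(c)** *Let $p_0=\mathcal N(0,I)$. With the supremum taken over all $p_1$ of second moment at most $D$,*
$$1.07D<\frac{\varpi-1}2D\ \le\ \sup_{p_1}\mathcal H(p_0\times p_1)\ \le\ \frac{\varpi-\log2}2D<1.23D .$$

Thus, with Gaussian noise, normalized data and independent pairs, $\kappa=1.23D$ is exact for **every** target. This includes empirical targets and targets supported on manifolds.

### 3.3 Relation to Prior Works

**OFM and Action Matching** [9, 10]. These papers prove identities on the set of optimal vector fields. Inequality (5) holds on all of $\mathcal U$ and becomes the OFM identity on that set. The role of the potential (3) and of its Hamilton–Jacobi equation is explained in [9]; see also [12].

**Solvers without ICNNs** [17, 22, 24].

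- The consistency theorem of [17] concerns zero-loss solutions whose map is bijective with a positive definite Jacobian. Its quantitative bound is for Gaussians.
- The theorem of [24] concerns zero-loss $C^2$ solutions with full support, and training simulates an ODE.
- The theorem of [22] uses discriminators, compact supports and a vanishing weight.

Theorems 1 and 2 need only second moments, use fixed weights, and bound the error of every admissible field.

**Borrowed ideas.** Exact penalties are classical in optimization [23]. The differential form in our proofs is the integrand of Hilbert's invariant integral, and Proposition 1 is a global version of the description of Mayer fields [6]. Averaging a homotopy over its center is used in [7]. Identity (12) underlies Action Matching [14]. Theorem 3(b) combines Benamou–Brenier duality, as used in [15], with the entropic duality of [1]. The density bound in Lemma 3 is in the spirit of [13], and its kernel argument is related to entropic self-transport [5].

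### 3.4 Theory: properties of UOFM

First, the OFM theorem survives when its constraint holds only approximately.

**Proposition 2 (Stability of OFM).** *Suppose $\min(\mathcal R_*,\mathcal S)\le\varepsilon$ on a class $\mathcal V\subset\mathcal U$. For any plan $\pi$, every minimizer $\hat u$ of the plain loss $\mathcal L^\pi_{FM}$ over $\mathcal V$ satisfies*
$$\mathrm{dist}(\hat u,u^*)\le\inf_{u\in\mathcal V}\mathrm{dist}(u,u^*)+2\varepsilon .$$

Second, the excess loss controls the learned map.

**Proposition 3 (Error of the Map).** *Let $\mathcal L$ be the loss of Theorem 1(a) or Theorem 2. Let $u\in\mathcal U$ be continuous on $[0,1]\times\mathbb R^D$ and $L$-Lipschitz in $x$, with flow $\phi_t$. Then*
$$\mathbb E_{\pi^*}\|\phi_1(x_0)-x_1\|^2\le e^{2L}\big(\mathcal L(u)-\min\mathcal L\big).$$

Third, the customary squared penalties cannot give such results.

**Proposition 4 (Squared Penalties Are Biased).** *Suppose that, for some finite $K$,*
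$$0\le Q(u)\le K\big(\|b^u\|_\infty^2+\|\Omega^u\|_\infty^2+\|b^u+\Omega^uu\|_\infty^2\big).$$
*If $u^*$ minimizes $\mathcal L^\pi_{FM}+Q$ over $\mathcal U$, then it already minimizes $\mathcal L^\pi_{FM}$.*

## 4 Analytical Illustrations

The following two examples show why the critical weights are needed. In both, the plan is obtained from the optimal one by flipping the sign of $x_1$. They are verified in the proof of Theorem 1(c).

### 4.1 A Curved Field Wins When $\lambda$ Is Too Small

Suppose $\lambda<\lambda_*$ on a set of positive measure. Choose $a>0$ and a set $\Theta$ of positive measure on which $\lambda\le\lambda_*-5a$. Let $p_0=p_1$ be symmetric and absolutely continuous, satisfy (1), and have $\mathbb E|x_0^{(1)}|\ge\sigma-a$. Two narrow bumps near $\pm\sigma e_1$ will do. Let $\pi$ be the plan $x_1=-x_0$.

Put $G(q)=\sqrt{q^2+a^2}$ and $k(t)=\int_0^t(t-s)\mathbf 1_\Theta(s)\,ds$. The competitor $u^\varepsilon$ is the velocity field of the motion
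$$x\mapsto x+\varepsilon k(t)G'(x^{(1)})\,e_1,\qquad\varepsilon>0 .$$

### 4.2 A Rotating Field Wins When $\mu$ Is Too Small

Suppose $D\ge2$ and $\mu<2\sigma^2$. Choose an acute angle $\varphi$ with $2\sigma^2\sin\varphi>\mu$, and a symmetric positive definite matrix $A$ with $Ae_1=\cos\varphi\,e_1+\sin\varphi\,e_2$. Put $J=e_2e_1^\top-e_1e_2^\top$, so that $\langle Je_1,Ae_1\rangle=\sin\varphi$.

Take $\sigma'$ slightly below $\sigma$. Let $p_0$ be a nondegenerate centered Gaussian with covariance close to $\sigma'^2e_1e_1^\top$, and let $p_1$ be the law of $Ax_0$. Then (1) holds and
$$2\,\mathbb E\langle Jx_0,Ax_0\rangle>\mu. \tag{7}$$
The optimal plan is $x_1=Ax_0$, and we let $\pi$ be the plan $x_1=-Ax_0$. The competitor is $u_t^\varepsilon(x)=K_t^\varepsilon x$, where
$$\dot K^\varepsilon=-(K^\varepsilon)^\top K^\varepsilon,\qquad K^\varepsilon_0=A-I-\varepsilon J .$$

## 5 Discussion

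**Potential impact.** Up to the constant $C(\pi)$, the dependence of the FM loss on the plan is controlled by two local defects of the field. Penalizing them at a finite, dimension-free rate makes a single FM minimization solve OT. Ordinary architectures can therefore be used with the population guarantee that OFM provides for ICNNs.

**Limitations** are listed in Appendix B.

## A Proofs and auxiliary statements

To a field $u$ we attach the space-time form
$$\omega^u=\langle u,dx\rangle-\tfrac12\|u\|^2dt .$$
Its exterior derivative has coefficients $b^u$ and $\Omega^u$. On space-time vectors $(\tau,a)$ and $(0,a')$,
$$d\omega^u\big((\tau,a),(0,a')\big)=\tau\langle b^u,a'\rangle+\langle\Omega^ua,a'\rangle. \tag{8}$$
Along a $C^1$ curve $t\mapsto(t,z_t)$,
$$2\int\omega^u=\int\big(\|\dot z_t\|^2-\|u_t(z_t)-\dot z_t\|^2\big)\,dt. \tag{9}$$

**Proof of Proposition 1** (Optimal Fields Are the Fields without Defects)

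Let $u=u^\Psi$. Fix $t$ and $x\ne x'$, and put $g=u_t(x)-u_t(x')$. Since $z_0=x-tu$ and $z_1=x+(1-t)u$, monotonicity of $\partial\Psi$ gives
$$\langle x-x'-tg,\ x-x'+(1-t)g\rangle\ge0 .$$
With $m=\min(t,1-t)$ and $U=\|g\|/\|x-x'\|$, this implies $(1-mU)(1+(1-m)U)\ge0$. Hence $\operatorname{Lip}(u_t)\le1/m$.

By definition, $u_s(x+(s-t)u_t(x))=u_t(x)$. Therefore $\|u_s(x)-u_t(x)\|\le\operatorname{Lip}(u_s)\,|s-t|\,\|u_t(x)\|$, and $u\in\mathcal U$.

The minimizer in (3) is thus continuous in $(t,x)$. The envelope theorem shows that $f^\Psi$ is $C^1$, with $\nabla f^\Psi=u$ and $\partial_tf^\Psi=-\frac12\|u\|^2$. So $\omega^u=df^\Psi$, and both defects vanish.

Conversely, let $u\in\mathcal U$ have no defects. Then $\omega^u$ is closed, so $\omega^u=df$ with $f\in C^1$. Applying (9) to a segment gives
$$2\big(f_t(y)-f_s(x)\big)\le\frac{\|y-x\|^2}{t-s},\qquad 0<s<t<1. \tag{10}$$
The trajectories $z$ of $u$ exist on all of $(0,1)$, and along them (9) gives $2(f_t(z_t)-f_s(z_s))=\int_s^t\|\dot z\|^2$. By (10) and the Cauchy–Schwarz inequality, each trajectory is affine in time and attains equality in (10). For trajectories $z^1,\dots,z^n$ and $z^{n+1}=z^1$, it follows that
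$$\sum_i\|z^i_t-z^i_s\|^2=2(t-s)\sum_i\big(f_t(z_t^{i+1})-f_s(z_s^i)\big)\le\sum_i\|z_t^{i+1}-z_s^i\|^2 .$$
Letting $s\to0$ and $t\to1$ shows that the endpoint pairs $(z_0,z_1)$ form a cyclically monotone set. Such a set lies in $\partial\Psi$ for some convex $\Psi$ [18, Theorem 24.8]. A trajectory passes through every $(t,x)$, so $u=u^\Psi$. ∎

The next lemma removes possible singularities at $t=0$ and $t=1$.

**Lemma 1 (Time Rescaling).** *For $u\in\mathcal U$ and $0<\delta<1/2$, put $\ell=1-2\delta$ and $u^\delta_\tau=\ell\,u_{\delta+\ell\tau}$. For every plan, $\mathcal L^\pi_{FM}(u^\delta)\to\mathcal L^\pi_{FM}(u)$ in $[0,\infty]$ as $\delta\to0$. Moreover,*
$$\int_0^1\lambda_*(\tau)\|b^{u^\delta}_\tau\|_\infty d\tau\le\int_0^1\lambda_*(t)\|b^u_t\|_\infty dt,\qquad M(u^\delta,\eta)\le M(u,\eta)/\ell .$$

*Proof.* Write $t=\delta+\ell\tau$, so that $|t-\tau|\le\delta$. Decompose
$$u^\delta_\tau(x_\tau)-v=\ell\,[u_t(x_t)-v]+\ell\,[u_t(x_\tau)-u_t(x_t)]-2\delta v .$$
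In $L^2(d\tau\otimes\pi)$, the first term has squared norm $\ell\int_\delta^{1-\delta}\mathbb E_\pi\|u_t(x_t)-v\|^2dt$, which tends to $\mathcal L^\pi_{FM}(u)$. The second has squared norm at most $\delta^2C(\pi)\int_\delta^{1-\delta}\operatorname{Lip}(u_t)^2dt=O(\delta)$. The third also tends to zero.

The two inequalities follow by a change of variables from $b^{u^\delta}_\tau=\ell^2b^u_t$, $\Omega^{u^\delta}_\tau=\ell\,\Omega^u_t$ and $\lambda_*(\tau)\le\lambda_*(t)$. ∎

**Lemma 2 (Main Comparison Lemma).** *For every $u\in\mathcal U$ and all plans $\pi,\pi'$,*
$$\mathcal L^{\pi'}_{FM}(u)-C(\pi')\le\mathcal L^\pi_{FM}(u)-C(\pi)+\min\{\mathcal R_*(u),\ 0.96\,\mathcal S(u)\}.$$

*Proof.* Put $w=u^\delta$ and $\omega=\omega^w$. The field $w$ is locally Lipschitz on a time interval slightly larger than $[0,1]$, and it grows at most linearly in $x$. Let $I(x_0,x_1)$ be the integral of $\omega$ over the segment from $(0,x_0)$ to $(1,x_1)$. By (9),
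$$\mathcal L^\pi_{FM}(w)-C(\pi)=-2\,\mathbb E_\pi I. \tag{11}$$
We bound $2|\mathbb E_\pi I-\mathbb E_{\pi'}I|$ in two ways. In each case, letting $\delta\to0$ and using Lemma 1 gives the claim.

*First bound.* Assume $\mathcal R_*(u)<\infty$. Then $\beta(t)=\|b^w_t\|_\infty$ is integrable on a neighborhood of $[0,1]$, and $\|\Omega^w\|\le W:=\|\Omega^u\|_\infty$.

Let $P_0=(0,x_0)$, $P=(\frac12,x_{1/2})$ and $O=(\frac12,0)$. Split $I=I_0+I_1$, where $I_0$ integrates $\omega$ along the broken line $P_0\to P\to O$, and $I_1$ along $O\to P\to(1,x_1)$.

Glue the plans along their first marginal, so that $(x_0,x_1)\sim\pi$ and $(x_0,x_1')\sim\pi'$. Put
$$c=\tfrac12(x_1+x_1'),\qquad h=\tfrac12(x_1'-x_1),\qquad P'=\big(\tfrac12,\tfrac12(x_0+x_1')\big).$$
Then $I_0(x_0,x_1)-I_0(x_0,x_1')$ is the sum of the circulations of $\omega$ around the triangles $P_0PP'$ and $POP'$.

Parametrize the first triangle by $(t,\,(1-t)x_0+t(c+rh))$, with $t\in[0,\frac12]$ and $r\in[-1,1]$. By (8) and $\langle\Omega^wh,h\rangle=0$, the flux density is
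$$t\langle b^w,h\rangle+t\langle\Omega^w(c-x_0),h\rangle .$$
Parametrize the second by $(\frac12,\,\frac q2(x_0+c+rh))$, with $q\in[0,1]$ and $r\in[-1,1]$. Up to sign, its flux density is $\frac q4\langle\Omega^w(c+x_0),h\rangle$. Stokes' theorem gives
$$|I_0(x_0,x_1)-I_0(x_0,x_1')|\le2\|h\|\int_0^{1/2}t\beta(t)\,dt+\frac W4\|h\|\big(\|c-x_0\|+\|c+x_0\|\big).$$
To justify this for a locally Lipschitz form, apply Stokes' theorem to its mollifications. They converge locally uniformly. Their exterior derivatives obey the same bounds with $\beta$ mollified, and the mollifications of $\beta$ converge in $L^1(0,1)$.

We have $\mathbb E\|h\|\le\sigma$. Also,
$$\|h\|\big(\|c-x_0\|+\|c+x_0\|\big)\le2\|h\|\sqrt{\|c\|^2+\|x_0\|^2}\le\|h\|^2+\|c\|^2+\|x_0\|^2 .$$
The last expression has mean at most $2\sigma^2$, because $\|h\|^2+\|c\|^2=\frac12(\|x_1\|^2+\|x_1'\|^2)$. Therefore
$$|\mathbb E_\pi I_0-\mathbb E_{\pi'}I_0|\le2\sigma\int_0^{1/2}t\beta(t)\,dt+\tfrac12\sigma^2W .$$
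Gluing along the second marginal gives the same bound for $I_1$, with $\int_{1/2}^1(1-t)\beta(t)\,dt$. Adding the two bounds,
$$2|\mathbb E_\pi I-\mathbb E_{\pi'}I|\le\int_0^1\lambda_*(t)\beta(t)\,dt+\mu_*W\le\mathcal R_*(u).$$

*Second bound.* Fix $\eta$ with $M(u,\eta)<\infty$, and write $M=M(w,\eta)$. Take $\xi\sim\mathcal N(0,\sigma^2I/D)$ and $t,r$ uniform on $[0,1]$, independent of each other and of $(x_0,x_1)$. Set $y=(1-r)x_t+r\xi$, and define
$$F_1(t,r)=\langle w_t(y),\partial_ty\rangle-\tfrac12\|w_t(y)\|^2,\qquad F_2(t,r)=\langle w_t(y),\partial_ry\rangle .$$
For fixed $x_0,x_1,\xi$, these functions are Lipschitz on $[0,1]^2$. The point $(t,y)$ has a density, so $w$ is almost surely differentiable there. Using $(1-r)(\xi-x_t)=\xi-y$, the chain rule gives
$$F:=\partial_tF_2-\partial_rF_1=\langle b^w_t(y),\xi-x_t\rangle+\langle\Omega^w_t(y)v,\xi-y\rangle .$$
Integrating over the square, we get almost surely
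$$I=\iint F\,dt\,dr+\int_0^1F_1(t,1)\,dt+\int_0^1\big[F_2(0,r)-F_2(1,r)\big]dr .$$
The three boundary terms depend only on $\xi$, on $(x_0,\xi)$ and on $(x_1,\xi)$, respectively. Their means are finite and do not depend on the plan. Hence $\mathbb E_\pi I-\mathbb E_{\pi'}I=\mathbb E_\pi F-\mathbb E_{\pi'}F$.

By the Cauchy–Schwarz inequality,
$$|F|\le N^w_t(y)\,\Big(\|\xi-x_t\|^2+\|v\|^2\|\xi\|^2/\sigma^2+\|v\|^2\Big)^{1/2}.$$
The expression in parentheses has mean at most $2\sigma^2+4\sigma^2+4\sigma^2=10\sigma^2$.

Given $(t,r,x_t)$, the point $y$ is Gaussian. Its relative entropy with respect to the law of $\xi$ is
$$\frac D2\Big(r^2-1-2\log r+(1-r)^2\frac{\|x_t\|^2}{\sigma^2}\Big),$$
which has mean at most $5D/6$. By convexity, $5D/6$ also bounds the relative entropy of $(t,y)$ with respect to $(t,\xi)$. The entropy inequality $\int g\,d\nu\le\mathrm{KL}(\nu\|\nu')+\log\int e^gd\nu'$ now yields
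$$\mathbb E\,N^w_t(y)^2\le\eta^2\Big(\frac{11}6+\frac{\log M}D\Big)\le\frac{11}6\,\eta^2(1+M)^2 .$$
These estimates hold for both plans, so
$$2|\mathbb E_\pi I-\mathbb E_{\pi'}I|\le4\sqrt{110/6}\;\sigma\eta(1+M)\le0.96\cdot18\,\sigma\eta(1+M).$$
Let $\delta\to0$ and take the infimum over $\eta$. ∎

**Proof of Theorem 1** (UOFM and OT connection)

(a) Lemma 2 with $\pi'=\pi^*$, together with (4), gives (5). An optimal field has no defects, so applying the lemma in both directions gives equality. This equality holds for all weights.

(b) Let $u$ be a minimizer. Its penalty is finite, and Lemma 2 gives
$$\Delta(\pi)=\mathcal L^\pi_{\lambda,\mu}(u)\ge\Delta(\pi)+\mathrm{dist}(u,u^*)+\big(\mathcal R_{\lambda,\mu}(u)-\mathcal R_*(u)\big).$$
The weights strictly exceed the critical ones, so both defects vanish. By Proposition 1, $u$ is an optimal field.

By (a), an optimal field $u^\Psi$ is a minimizer exactly when $\mathcal L^{\pi^*}_{FM}(u^\Psi)=0$. The equality $u_t^\Psi(x_t)=v$ is equivalent to $x_1\in\partial\Psi(x_0)$. Thus (2) gives (6).

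(c) Every optimal field has loss at least $\Delta(\pi)$. It suffices to show that the competitors of §4 have smaller loss for small $\varepsilon>0$.

*The example of §4.1.* Here $\Delta(\pi)=C(\pi)=\mathcal L^\pi_{FM}(0)$. We have $k\ge0$, $|G'|\le1$ and $0\le G''\le1/a$, so the motion is bi-Lipschitz and $u^\varepsilon$ is Lipschitz. The field points along $e_1$ and depends on $x$ only through $x^{(1)}$, so it has no curl. Its Burgers residual is therefore its acceleration, and $\|b^{u^\varepsilon}_t\|_\infty=\varepsilon\mathbf 1_\Theta(t)$ for a.e. $t$.

Uniformly in $(t,x)$, we have $u_t^\varepsilon(x)=\varepsilon k'(t)G'(x^{(1)})e_1+O(\varepsilon^2)$. With $q=x_0^{(1)}$, put $g(t)=\mathbb E[G(q)-G((1-2t)q)]$. Since $g(0)=g(1)=0$, integration by parts gives
$$\mathcal L^\pi_{FM}(u^\varepsilon)-\Delta(\pi)=2\varepsilon\int_0^1k'g'\,dt+O(\varepsilon^2)=-2\varepsilon\int_\Theta g\,dt+O(\varepsilon^2).$$
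From $|q|\le G(q)\le|q|+a$ we obtain
$$2g(t)\ge4\min(t,1-t)(\sigma-a)-2a\ge\lambda_*(t)-4a .$$
Hence $\mathcal L^\pi_{\lambda,\mu}(u^\varepsilon)\le\Delta(\pi)-a|\Theta|\varepsilon+O(\varepsilon^2)$.

*The example of §4.2.* At $\varepsilon=0$ the solution is $K^0_t=(A-I)((1-t)I+tA)^{-1}$, which is the OT field. By smooth dependence on initial data, $K^\varepsilon$ exists on $[0,1]$ for small $\varepsilon$, and $\mathcal L^{\pi^*}_{FM}(u^\varepsilon)=O(\varepsilon^2)$.

The equation for $K^\varepsilon$ says that $b^{u^\varepsilon}=0$. Since $\dot K^\varepsilon$ is symmetric, $K^\varepsilon_t=S_t-\varepsilon J$ with $S_t$ symmetric. Thus $\|\Omega^{u^\varepsilon}\|_\infty=2\varepsilon$, and
$$\omega^{u^\varepsilon}=d\big(\tfrac12\langle S_tx,x\rangle\big)-\varepsilon\langle Jx,dx\rangle .$$
The exact part contributes equally under both plans. The form $\langle Jx,dx\rangle$ integrates over a segment to $\langle Jx_0,x_1\rangle$. By (11),
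$$\mathcal L^\pi_{\lambda,\mu}(u^\varepsilon)=\Delta(\pi)+2\varepsilon\big(\mu-2\,\mathbb E\langle Jx_0,Ax_0\rangle\big)+O(\varepsilon^2).$$
The linear term is negative by (7). ∎

**Proof of Theorem 2** (Sampled UOFM Loss)

Lemma 2 gives
$$\mathcal L^\pi_{FM}(u)+\mathcal S(u)\ge\Delta(\pi)+\mathrm{dist}(u,u^*)+0.04\,\mathcal S(u).$$
If $u$ has no defects, then $\mathcal S(u)=0$. Otherwise, $N^u_t(\xi)\ge a$ with probability $q$, for some $a,q>0$. In that case $\eta(1+M)\ge\eta+q\eta\,e^{D(a^2/\eta^2-1)}$, which is bounded away from zero. So $\mathcal S$ vanishes exactly on the optimal fields. The proof concludes as for Theorem 1(a) and (b). ∎

**Lemma 3 (Entropy Inequality).** *Let $p_0=\mathcal N(0,I)$, $\int\|x\|^2dp_1\le D$ and $\pi=p_0\times p_1$. For $0<t<1$,*
$$\mathrm{KL}\big(p_t^{\pi^*}\|p_t^\pi\big)\le D\Big[\log\frac{1+t^2}{1-t^2}+\frac t{1+t^2}\Big].$$

*Proof.* Let $\gamma$ be the standard Gaussian density, $X\sim\gamma$, and $T$ the OT map. Put $s=t/(1-t)$, $Y=sT(X)$ and $Z=X+Y$. Primes denote independent copies. After division by $1-t$, the two measures become the laws of $Z$ and $X+Y'$.

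We have $X=P(Z)$, where $P=(I+s\,\partial\Psi^*)^{-1}$ is 1-Lipschitz. For a Borel set $B$, the area formula gives
$$\Pr(Z\in B)\le\int_{P(B)}\gamma\le\int_B\gamma\circ P .$$
So $Z$ has a density bounded by $\gamma\circ P$. The density of $X+Y'$, evaluated at $Z$, equals $\gamma(X)h(X)$, where
$$h(X)=\mathbb E[K(X,X')\mid X],\qquad K(X,X')=e^{-\langle X,Y-Y'\rangle-\|Y-Y'\|^2/2}.$$
The relative entropy is therefore at most $-\mathbb E\log h(X)$. Here $\log h$ is integrable: it is at most $\|X\|^2/2$, and Jensen's inequality gives an integrable lower bound.

Let $V=\frac12(\sqrt t\,Z+Y/\sqrt t)$. Minkowski's inequality gives $\mathbb E\|V\|^2\le Dt/(1-t)^2$. Moreover,
$$K(X,X')K(X',X)=e^{-\langle Z-Z',Y-Y'\rangle}\ge e^{-\|V-V'\|^2}.$$
Symmetrize and apply the arithmetic–geometric mean inequality:
$$1=\mathbb E\frac{K(X,X')}{h(X)}\ge\mathbb E\frac{e^{-\|V-V'\|^2/2}}{\sqrt{h(X)h(X')}}=\Big(\frac2\varpi\Big)^{D/2}\int\Phi(z)^2dz,$$
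where $\Phi(z)=\mathbb E\big[e^{-\|z-V\|^2}h(X)^{-1/2}\big]$.

For $c>0$, apply the Cauchy–Schwarz inequality to $\int\Phi(z)e^{-c\|z\|^2}dz$ and evaluate the Gaussian integrals. This gives
$$\mathbb E\Big[h(X)^{-1/2}e^{-\frac c{1+c}\|V\|^2}\Big]\le\Big(\frac{1+c}{2\sqrt c}\Big)^{D/2}.$$
By Jensen's inequality,
$$-\mathbb E\log h(X)\le D\log\frac{1+c}{2\sqrt c}+\frac{2c}{1+c}\cdot\frac{Dt}{(1-t)^2}.$$
The choice $c=(1-t)^2/(1+t)^2$ gives the claim. ∎

**Proof of Theorem 3** (On-Path UOFM Loss)

Let $u=\nabla f$. Along a segment, $\|u_t(x_t)-v\|^2-\|v\|^2=2R^f_t(x_t)-2\frac d{dt}f_t(x_t)$. So, for any plan,
$$\int_\delta^{1-\delta}\mathbb E_\pi\big[\|u_t(x_t)-v\|^2-\|v\|^2\big]dt=2\int f_\delta\,dp^\pi_\delta-2\int f_{1-\delta}\,dp^\pi_{1-\delta}+2\int_\delta^{1-\delta}\!\!\int R^f_t\,dp_t^\pi\,dt. \tag{12}$$
All terms are integrable by the definition of $\mathcal F$.

(a) We may assume $\mathcal L^\pi_\kappa(f,\eta)<\infty$. Glue $\pi$ and $\pi^*$ along $x_0$. A Taylor expansion gives
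$$\Big|\int f_\delta\,d(p_\delta^{\pi^*}-p_\delta^\pi)\Big|\le2\sigma\delta\,\|u_\delta\|_{L^2(p_\delta^\pi)}+2\sigma^2\delta^2\operatorname{Lip}(u_\delta).$$
Gluing along $x_1$ gives the same bound at time $1-\delta$. Since $\int_0^1\|u_t\|^2_{L^2(p_t^\pi)}dt<\infty$, both bounds tend to zero along a common sequence $\delta\to0$.

Let $\varrho=dp_t^{\pi^*}/dp_t^\pi$. Young's inequality reads
$$R^f(\varrho-1)\le\eta\,\psi(R^f/\eta)+\eta(\varrho\log\varrho-\varrho+1),$$
and both terms on the right are nonnegative. Subtract (12) for $\pi$ from (12) for $\pi^*$ and pass to the limit:
$$\mathrm{dist}(u,u^*)+\Delta(\pi)-\mathcal L^\pi_{FM}(u)\le2\eta\,\mathbb E_{t,\pi}\psi(R^f/\eta)+2\eta\mathcal H(\pi).$$
This proves the lower bound. The infimum is reached in the limit, because $f^{\Psi^*}\in\mathcal F$ has zero residual and so $\mathcal L^\pi_\kappa(f^{\Psi^*},\eta)=\Delta(\pi)+2\eta\kappa$.

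(b) Suppose $\inf\mathcal L^\pi_\kappa\ge\Delta(\pi)$. We show that $\mathcal H(\pi)\le\kappa$.

Let $p=dt\otimes p_t^\pi$, and let $\mathcal T$ be the set of probability measures $\rho$ on $[0,1]\times\mathbb R^D$ with $\mathrm{KL}(\rho\|p)\le\kappa$. This set is convex and weakly compact. For bounded $R$, entropic duality [1] states that
$$\inf_{\eta>0}\eta\Big(\kappa+\log\int e^{R/\eta}dp\Big)=\sup_{\rho\in\mathcal T}\int R\,d\rho .$$

Take $f\in C_c^\infty([0,1]\times\mathbb R^D)$ and $c=\eta\log\int e^{R^f/\eta}dp$. By (12) with $\delta=0$,
$$\mathcal L^\pi_\kappa(f-ct,\eta)=C(\pi)+2\int f_0\,dp_0-2\int f_1\,dp_1+2(\eta\kappa+c).$$
Minimizing over $\eta$, we obtain $\sup_{\rho\in\mathcal T}\Lambda(f,\rho)\ge-C(\pi^*)$ for every such $f$, where
$$\Lambda(f,\rho)=\int\|\nabla f\|^2d\rho-2l_\rho(f),\qquad l_\rho(f)=\int f_1\,dp_1-\int f_0\,dp_0-\int\partial_tf\,d\rho .$$
The function $\Lambda$ is convex in $f$, and affine and continuous in $\rho$ on the compact convex set $\mathcal T$. The minimax theorem [4] therefore gives a single $\rho\in\mathcal T$ with $\Lambda(f,\rho)\ge-C(\pi^*)$ for all $f$.

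Scaling $f$ yields $l_\rho(f)^2\le C(\pi^*)\int\|\nabla f\|^2d\rho$. By the Riesz theorem, there is a field $w$ with
$$l_\rho(f)=\int\langle\nabla f,w\rangle\,d\rho,\qquad\int\|w\|^2d\rho\le C(\pi^*).$$
Testing with $g(t)\chi(x/n)$ for a cutoff $\chi$ and letting $n\to\infty$ shows that $\rho$ has uniform time marginal. Thus $(\rho_t,w_t)$ is a weak solution of the continuity equation from $p_0$ to $p_1$.

By the Benamou–Brenier theorem, such a solution has energy at least $C(\pi^*)$, with equality only if $\rho_t$ is the displacement interpolation of an optimal plan [2, Lemma 8.1.2, Theorems 8.3.1 and 7.2.2]. The optimal plan is unique here, so $\rho=dt\otimes p_t^{\pi^*}$. Hence $\mathcal H(\pi)=\mathrm{KL}(\rho\|p)\le\kappa$.

(c) The upper bound follows by integrating Lemma 3, since
$$\int_0^1\log\frac{1+t^2}{1-t^2}\,dt=\frac\varpi2-\log2,\qquad\int_0^1\frac{t\,dt}{1+t^2}=\frac{\log2}2 .$$

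For the lower bound, let $T_n$ round each coordinate toward zero to a multiple of $1/n$. It is a subgradient selection of a convex function. So it is the OT map to the law $p_1$ of $T_n(X)$, whose second moment is at most $D$.

The map $x\mapsto x+sT_n(x)$ is an injective piecewise translation. In the notation of Lemma 3, the density of $Z$ at $Z$ is then exactly $\gamma(X)$, and the relative entropy equals $-\mathbb E\log h_n(X)$.

By bounded convergence, $\gamma(X)h_n(X)$ tends to the density of $\mathcal N(0,(1+s^2)I)$ at $(1+s)X$. Since $-\log h_n\ge-\|X\|^2/2$, Fatou's lemma gives, with $s=t/(1-t)$,
$$\liminf_n\mathcal H\ge D\int_0^1\Big[\frac12\log(1+s^2)+\frac s{1+s^2}\Big]dt=D\Big[\frac\varpi4+\Big(\frac\varpi4-\frac12\Big)\Big]=\frac{\varpi-1}2D .\qquad∎$$

**Proof of Proposition 2** (Stability of OFM)

For $u\in\mathcal V$, two applications of Lemma 2 give
$$\mathrm{dist}(\hat u,u^*)\le\mathcal L^\pi_{FM}(\hat u)-\Delta(\pi)+\varepsilon\le\mathcal L^\pi_{FM}(u)-\Delta(\pi)+\varepsilon\le\mathrm{dist}(u,u^*)+2\varepsilon .\qquad∎$$

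**Proof of Proposition 3** (Error of the Map)

Grönwall's inequality gives $\|\phi_1(x_0)-x_1\|\le e^L\int_0^1\|u_t(x_t)-v\|\,dt$. Square this, average over $\pi^*$, and use (4) together with Theorem 1(a) or Theorem 2. ∎

**Proof of Proposition 4** (Squared Penalties Are Biased)

Let $w\in C_c^\infty((0,1)\times\mathbb R^D;\mathbb R^D)$. The defects of $u^*+\varepsilon w$ vanish outside the support of $w$ and are uniformly $O(\varepsilon)$ on it. Hence $Q(u^*+\varepsilon w)=O(\varepsilon^2)$.

Since $\mathcal L^\pi_{FM}(u^*)=\Delta(\pi)$ is finite, minimality forces $\mathbb E_{t,\pi}\langle u^*_t(x_t)-v,\,w_t(x_t)\rangle=0$. Such fields $w$ are dense in $L^2(dt\otimes p^\pi_t)$. Therefore $u_t^*(x_t)=\mathbb E_\pi[v\mid t,x_t]$, which minimizes $\mathcal L^\pi_{FM}$. ∎

## B Limitations

**(a) Population losses.** The results concern exact expectations and the quadratic cost. We report no experiments and make no claim about the convergence of stochastic training.

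**(b) Exponential moments.** The sampled penalties may have very large variance in high dimension. Also, $\eta$ tends to zero at the optimum, which may make the optimization stiff.

**(c) Constants.** The weights in Theorem 1 are optimal. The constant $18$ in Theorem 2 is not, and the two bounds in Theorem 3(c) differ by a factor of about $1.14$.
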